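\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BA}{B_{\mathcal A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tO}{\tilde{\mathcal O}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\logit}{logit}

\title{Learning Personalized Ad Impact under Delayed Rewards\\ with Subpolynomial Minimax Regret}
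\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An automated bidder must learn ad effects that persist over time, depend on earlier exposure, and vary across customers. Cheng, Zhao and Xu modeled this task as a contextual Markov decision process with Poisson conversions and lognormal competing bids. For $T$ customers, $H$ rounds per customer and $d$-dimensional contexts, they obtained regret $\tO(dH^2\sqrt T)$. We show that regret in this model need not grow polynomially in $T$. For any context sequence and any $T\ge dH^2$, a polynomial-time algorithm has regret
\[
\tO\Big(\min\Big\{H\sqrt{dT},\ \ dH^2\exp\Big(\bar\sigma\sqrt{2\log\tfrac{T}{dH}}\Big)\Big\}\Big),
\]
where $\bar\sigma$ bounds the standard deviation of the logarithm of the highest competing bid. We also prove a lower bound that matches this rate up to logarithmic factors, jointly in $d$, $H$ and $T$. For $d,H\ge2$, it holds for all $T\ge dH^2$ when $d\le H^2$, and for all large $T$ otherwise. Thus the minimax regret is $T^{o(1)}$ but is not polylogarithmic.
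\end{abstract}

\section{Introduction}

A platform that bids for an advertiser meets each customer several times. An impression bought today affects purchases tomorrow and changes the effect of the next impression. Both effects depend on who the customer is. The platform has to learn them while it bids, and regret measures the price of this learning.

Cheng, Zhao and Xu \cite{CZX} captured these features in a Contextual Markov Decision Process (CMDP). It has second-price auctions, lognormal competing bids and Poisson conversions, and it builds on the non-contextual model of \cite{BFLX}. Their main theorem \cite[Theorem 4.2]{CZX} gives regret $\tO(dH^2\sqrt T)$. We know of no better bound for this model.

\textbf{Limitation in recent work.} The rate $\sqrt T$ is described as nearly optimal in \cite{CZX}, on the basis of a lower bound for general CMDPs. That lower bound does not transfer to the bidding model. In a second-price auction with a smooth price distribution, a small bidding error costs only its square. This fact yields polylogarithmic regret for a static value \cite{WPR,ACG}. Heymann and Sakhi \cite{HS} recently extended it to values that depend on the time since the last win. Their model has no contexts and no carryover, and it requires a winning probability at least proportional to the bid. Lognormal prices violate that requirement, because small bids almost never win. For contextual auctions with one round per customer, Wen et al.\ \cite{WHHYZ} obtain the rate $\tilde\Theta(\sqrt{dT})$, but their hard instance has an atom in the price distribution. None of these results determines the regret of the model in \cite{CZX}.\footnote{Appendix \ref{app:related} discusses related work further and credits the techniques that we borrow.}

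\textbf{Our contribution.} For $T\ge dH^2$, put
\begin{equation}\label{eq:rate}
\Lambda=\exp\Big(\bar\sigma\sqrt{2\log\tfrac{T}{dH}}\Big),\qquad
\Gamma=\min\Big\{\Lambda,\ \sqrt{\tfrac{T}{dH^2}}\Big\}\ \ge 1 .
\end{equation}
We give an algorithm with regret $\tO(dH^2\Gamma)$ (Theorem \ref{thm:main}). This replaces the factor $\sqrt T$ of \cite{CZX} by $T^{o(1)}$. It is also never worse than $\tO(H\sqrt{dT})$, so the gain is at least a factor $H\sqrt d$, up to logarithms. We then show that every algorithm has regret $\tilde\Omega(dH^2\Gamma)$, provided that $d,H\ge2$ and $d\le H^2\Gamma^2$ (Theorem \ref{thm:lower}). In particular, the constant $\sqrt2\,\bar\sigma$ in the exponent is exact. Subpolynomial regret remains possible when an adaptive adversary chooses the contexts, with a larger dependence on $d$ and $H$ (Proposition \ref{prop:adaptive}).

\section{Modeling Ad Bidding as a CMDP with Delayed Rewards}

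\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $z^+=\max\{z,0\}$ and $\|x\|_\Sigma^2=x^\top\Sigma x$. The map $\clip_I$ is the projection onto an interval $I$. The standard normal density and distribution function are $\phi$ and $\Phi$. The Hellinger distance is given by $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The letters $C$ and $c$ denote positive constants that depend only on the bounds in Assumption \ref{as:bounded}; they may change from line to line. A tilde hides such constants and logarithmic factors.

We use the model of \cite{CZX}. Customer $t\in[T]$ arrives with an observed context $x_t\in\mathbb R^d$ and stays for $H$ rounds. In round $h$ the learner bids $a_h\in[0,\BA]$ and then observes the highest other bid (HOB) $m_h$. The outcome is $o_h=\one\{m_h\le a_h\}$. The learner pays $o_hm_h$ and receives $y_h$ conversions of unit value. We add a superscript $t$ when the customer matters.

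\begin{definition}[State]
The state is $s=(\ell,j)$, where $\ell$ is the time since the last win and $j$ is the gap between the last two wins. The initial state is $s_1=(\infty,-\infty)$. A win leads to $s^{\rm w}=(1,\ell)$. A loss leads to $s^{\rm l}=(\ell+1,j)$, where $\infty+1=\infty$.
\end{definition}

\begin{assumption}[Observation]\label{as:obs}
Given the past and the auction in state $(\ell,j)$, the count $y_h$ is Poisson. Its mean is $x_t^\top\theta_\ell$ after a win and $\mathsf d_\ell\,x_t^\top\theta_j$ after a loss. The vectors $\theta_j$ and the delay factors $\mathsf d_\ell$ are unknown, except that $\mathsf d_\infty=1$.
\end{assumption}

\begin{assumption}[Lognormal HOB]\label{as:hob}
Given $x_t$, and independently of the past and of the current bid, $\log m_h^t\sim\mathcal N(x_t^\top\beta_h,\sigma_h^2)$. The parameters $\beta_h,\sigma_h$ are unknown. We write $F_h^t$ for the distribution function of $m^t_h$.
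\end{assumption}

The following bookkeeping is used throughout.

\begin{definition}[Segments and cells]
Cut the $H$ rounds into \emph{segments} by starting a new segment at every win. A segment that starts with a win in state $(\ell,j)$ has \emph{type} $\ell$. The rounds before the first win, if any, form a segment of type $-\infty$. The \emph{cell} of round $h$ is $u_h=(j,l)$ if $h$ lies $l\ge0$ rounds after the start of its segment and that segment has type $j$. Put $n_j=H/j$ for finite $j$, put $n_{\pm\infty}=1$, and put $n_{(j,l)}=n_j$.
\end{definition}

The cell is a function $u_h(s,o)$ of the round, the state and the outcome. The mean conversion in cell $u$ is $r_t(u)=x_t^\top\vartheta_u$. Here $\vartheta_{(-\infty,l)}=\theta_{-\infty}$, and otherwise $\vartheta_{(j,l)}=\mathsf d_l\theta_j$ with $\mathsf d_0=1$. Finite types are gaps between consecutive wins, so for one customer they add up to at most $H$. Consequently, one customer visits cell $u$ at most $n_u$ times, and
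\begin{equation}\label{eq:count}
\sum_{\text{segments}}\frac1{n_{\text{type}}}\le3,\qquad\qquad \sum_{\text{all cells }u}n_u\le3H^2\log(eH).
\end{equation}

\subsection{Learning goal: regret minimization}

\begin{assumption}[Boundedness]\label{as:bounded}
There are known positive constants $B_x,B_\theta,B_d,B_\beta,\BA,\underline\sigma,\bar\sigma$ such that $\|x_t\|_2\le B_x$, $\|\theta_j\|_2\le B_\theta$, $x_t^\top\theta_j\ge0$, $\mathsf d_\ell\in[0,B_d]$, $\|\beta_h\|_2\le B_\beta$ and $\sigma_h\in[\underline\sigma,\bar\sigma]$.
\end{assumption}

\begin{remark}
We do not need the strictly positive lower bound on $x_t^\top\theta_j$ assumed in \cite{CZX}. The bound $\underline\sigma$ is not listed among the assumptions there, but the proof of their Lemma 4.3 uses it, and their constants depend on it. Unlike their algorithm, ours takes $B_\beta,\underline\sigma,\bar\sigma$ as inputs.
\end{remark}

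Let $M=\max\{1,B_d\}\max\{1,B_x\}B_\theta$, so that $\|\vartheta_u\|_2\le M$ and $0\le r_t(u)\le M$. Let $\bar\nu=B_xB_\beta$. Call a lognormal law \emph{admissible} if its parameters satisfy $|\nu|\le\bar\nu$ and $\sigma\in[\underline\sigma,\bar\sigma]$. Fix a constant $p_0\in(0,\frac12]$ such that $F(\BA)\ge p_0$ for every admissible $F$.

A \emph{policy} $\pi$ maps pairs $(h,s)$ to bids. For a function $f$ on cells and HOB laws $F=(F_h)_{h\in[H]}$, define
\[
J(\pi;f,F)=\E^{\pi,F}\sum_{h=1}^H\big(f(u_h)-o_hm_h\big),\qquad \mathrm{OPT}(f,F)=\max_\pi J(\pi;f,F).
\]
If the learner uses $\pi_t$ for customer $t$, its regret is
\[
\Reg_T=\sum_{t=1}^T\big(\mathrm{OPT}(r_t,F^t)-J(\pi_t;r_t,F^t)\big).
\]
The regret defined in \cite{CZX} is $\E\,\Reg_T$; we bound both quantities. Except in Proposition \ref{prop:adaptive}, the contexts form an arbitrary sequence that is fixed in advance and revealed online.

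\section{Algorithm Design}\label{sec:algo}

The algorithm has three parts: planning, estimation, and a rule that assigns each customer to one of several data sets, called \emph{layers}. Given $\delta\in(0,1)$, set
\[
\iota=\log(eTH/\delta),\qquad K=\lceil\log_2(2T)\rceil,\qquad \eta=A\iota\Gamma,\qquad \epsilon_k=AH2^{-k}.
\]
The constant $A\ge1$ is specified in Remark \ref{rmk:A}.

\textbf{Planning.} For any $(f,F)$, start from $V_{H+1}=0$ and compute
\begin{equation}\label{eq:dp}
\begin{aligned}
\Delta_h(s)&=f(u_h(s,1))+V_{h+1}(s^{\rm w})-f(u_h(s,0))-V_{h+1}(s^{\rm l}),\\
a^*_h(s)&=\clip_{[0,\BA]}\Delta_h(s),\qquad g_h(s)=\int_0^{a_h^*(s)}(\Delta_h(s)-m)\,dF_h(m),\\
V_h(s)&=f(u_h(s,0))+V_{h+1}(s^{\rm l})+g_h(s).
\end{aligned}
\end{equation}
The bid $a_h^*(s)$ maximizes $\int_0^a(\Delta_h(s)-m)\,dF_h(m)$ over $a\in[0,\BA]$. Hence $a^*$ is optimal, even among history-dependent strategies, and $\mathrm{OPT}(f,F)=V_1(s_1)$.

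\textbf{Estimating the HOB.} We use ridge regression and sequential residuals, as in \cite{CZX}, and add clipping. With $\Sigma_t=I+\sum_{i<t}x_ix_i^\top$, let
\begin{equation}\label{eq:hob}
\hat\nu_h^t=\clip_{[-\bar\nu,\bar\nu]}\Big(x_t^\top\Sigma_t^{-1}\sum_{i<t}x_i\log m_h^i\Big),\qquad
(\hat\sigma_h^t)^2=\clip_{[\underline\sigma^2,\bar\sigma^2]}\Big(\frac1{t-1}\sum_{i<t}(\log m_h^i-\hat\nu_h^i)^2\Big),
\end{equation}
and $\hat\sigma_h^1=\bar\sigma$. Let $\hat F_h^t$ be the admissible lognormal law with these parameters.

\begin{lemma}[HOB error]\label{lem:hob}
Let $\omega_t=\max_h\Hel(F_h^t,\hat F_h^t)$. With probability at least $1-\delta/3$, we have $\sum_t\omega_t^2\le Cd\iota^3$.
\end{lemma}

\textbf{Estimating conversions.} Each layer $k\in[K]$ runs a separate ridge regression for each cell. Summing over the rounds in cell $u$ that are stored in layer $k$, let
\[
\Sigma_{k,u}=\tfrac1HI+\sum x_ix_i^\top,\qquad \hat\vartheta_{k,u}=\Sigma_{k,u}^{-1}\sum x_iy_h^i .
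\]
For the current customer $t$, define a bonus and an estimate by
\begin{equation}\label{eq:bonus}
b_k(u)=\min\big\{1,\ \eta\iota^2n_u\|x_t\|^2_{\Sigma_{k,u}^{-1}}\big\},\qquad
\hat r_k(u)=x_t^\top\hat\vartheta_{k,u}\,\one\{b_k(u)<1\}.
\end{equation}
We also set $b_0\equiv1$ and $\hat r_0\equiv0$. The bonus is quadratic in the usual confidence width. We never factor $\vartheta_{(j,l)}$ into $\mathsf d_l$ and $\theta_j$, so no two-stage estimator is needed.

\begin{algorithm}[H]
\caption{Layered Bidding with Quadratic Bonuses}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1$ to $T$}
\STATE Observe $x_t$. Compute $\hat F^t$ by \eqref{eq:hob}, and $b_k,\hat r_k$ for $k\in[K]$ by \eqref{eq:bonus}.
\STATE Let $k_t$ be the least $k\in[K]$ that passes the following test, or $K+1$ if none does:
\[
\mathrm{OPT}(\hat r_{k-1}+Ab_k,\hat F^t)-\mathrm{OPT}(\hat r_{k-1},\hat F^t)\ \ge\ \epsilon_{k-1}.
\]
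\IF{$k_t\le K$}
\STATE Play the policy $\pi_t$ given by \eqref{eq:dp} for $(\hat r_{k_t-1}+Ab_{k_t},\hat F^t)$.
\STATE Store the triples $(x_t,u_h^t,y_h^t)$, $h\in[H]$, in layer $k_t$ only.
\ELSE
\STATE Play the policy $\pi_t$ given by \eqref{eq:dp} for $(\hat r_K,\hat F^t)$. Store no conversions.
\ENDIF
\STATE Record $m_1^t,\dots,m_H^t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The test asks whether some policy would teach layer $k$ enough to justify its cost, as estimated by layer $k-1$. Neither the test nor the resulting policy reads the conversions of layer $k$. This device comes from the layered bandit algorithms of \cite{Auer,CLRS}.

\begin{remark}[Tuning parameter]\label{rmk:A}
We take $A=\max\{1,\ 12(16C_0+M),\ C_2\}$, with $C_0$ from Theorem \ref{thm:path} and $C_2$ from \eqref{eq:lip}. Neither of these constants depends on $A$.
\end{remark}

\section{Analysis of the Subpolynomial Regret Bound}

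We first bound the error of the conversion estimates (Theorem \ref{thm:path}) and then the regret (Theorem \ref{thm:main}). An outcome sequence $o\in\{0,1\}^H$ determines the cells $u_1,\dots,u_H$. Write $\cB_k=\sum_hb_k(u_h)\in[0,H]$ for its total bonus, and set $\cB_{K+1}=0$.

\begin{theorem}[Estimation error along a path]\label{thm:path}
There is a constant $C_0$, depending only on $M$, for which the following holds with probability at least $1-\delta/3$. For every customer $t$ and every $k\in\{0,\dots,K\}$, there are functions $Z_k',Z_k''$ of the outcome sequence such that, for all $o\in\{0,1\}^H$,
\[
\sum_h\big(\hat r_k(u_h)-r_t(u_h)\big)=Z_k'+Z_k'',\qquad \eta\,(Z_k')^2\le C_0\cB_k,\qquad |Z_k''|\le M\cB_k .
\]
\end{theorem}

Within a layer, the noise terms of different cells are conditionally independent, so their variances add along a segment. This is why fitting about $dH^2$ parameters is affordable. The proof is in Appendix \ref{app:path}.

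\begin{theorem}[Subpolynomial regret]\label{thm:main}
Let Assumptions \ref{as:obs}, \ref{as:hob} and \ref{as:bounded} hold, and let $T\ge dH^2$ and $\delta\in(0,1)$. For every context sequence, with probability at least $1-\delta$, Algorithm \ref{alg} satisfies
\[
\Reg_T\ \le\ C\log^6\!\Big(\frac{eTH}\delta\Big)\cdot\min\Big\{H\sqrt{dT},\ \ dH^2\exp\Big(\bar\sigma\sqrt{2\log\tfrac T{dH}}\Big)\Big\}.
\]
\end{theorem}

Each customer contributes between $0$ and $(M+\BA)H$ to the regret. So the choice $\delta=1/T$ gives the same bound for $\E\,\Reg_T$. If $T<dH^2$, running the algorithm with horizon $dH^2$ gives regret $\tO(dH^2)$.

We outline the proof here and give the details in Appendix \ref{app:main}. Fix a customer and drop the index $t$. From now on $V,\Delta,a^*,g$ denote the quantities \eqref{eq:dp} for the true pair $(r,F)$, and $\pi^*$ is the policy $a^*$. Write $\E^\pi$ for expectation under $F$ and $\hE^\pi$ for expectation under $\hat F$. Let $\hat P^\pi$ be the law of the outcome sequence under $\pi$ and $\hat F$. Define the realized \emph{gap} of round $h$ and its expected total by
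\[
\gamma_h=(\Delta_h(s_h)-m_h)\big(\one\{m_h\le a_h^*(s_h)\}-o_h\big)\ge0,\qquad G(\pi)=\hE^\pi\sum_h\gamma_h .
\]
The regret of $\pi$ equals $\E^\pi\sum_h\gamma_h$, and $G(\pi)$ is its counterpart under the estimated HOB laws. Note that $G(\pi^*)=0$.

The first lemma says that a nearly optimal policy produces nearly the same outcomes as $\pi^*$. Estimation errors therefore largely cancel when the two policies are compared.

\begin{lemma}[Curvature]\label{lem:curv}
Every policy $\pi$ satisfies $\eta^{-1}\Hel^2(\hat P^\pi,\hat P^{\pi^*})\le2G(\pi)+4\Gamma dH^2/T$.
\end{lemma}

Replacing $F$ by $\hat F$ acts like an error in the rewards, equal to
\[
\zeta_h(s)=\int_0^{a_h^*(s)}(\Delta_h(s)-m)\,d(\hat F_h-F_h)(m).
\]
A single $\Delta_h$ can be of order $H$, so the direct bound on $\sum_h\zeta_h(s_h)$ is of order $H^2\omega$. The next lemma saves a factor $H$, because two wins erase all memory of the starting state.

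\begin{lemma}[Transition error]\label{lem:trans}
There is a number $L\le CH$ such that $\Delta_h^++\gamma_h\le L$ always, and
\[
\E^\pi\Big[\sum_{i\ge h}\big(\Delta_i(s_i)^++\gamma_i\big)\ \Big|\ s_h=s\Big]\le L\qquad\text{for all }\pi,h,s.
\]
If $H\omega^2\le1/16$, then also $\hE^\pi\big(\sum_h\zeta_h(s_h)\big)^2\le CH^2\omega^2$ for every $\pi$.
\end{lemma}

An induction over the layers then charges the regret of each customer to the bonus collected from that customer.

\begin{lemma}[Regret of one customer]\label{lem:one}
On the event of Theorem \ref{thm:path}, every customer $t$ satisfies
\[
\mathrm{OPT}(r_t,F^t)-J(\pi_t;r_t,F^t)\le C\Big(\E^{\pi_t}\cB_{k_t}+\eta H^2\omega_t^2+\frac{\Gamma dH^2}T\Big).
\]
\end{lemma}

The bonuses are quadratic, so they sum to $\tO(\eta dH^2)$ and no factor $\sqrt T$ arises. Together with Lemma \ref{lem:hob}, this gives Theorem \ref{thm:main}. Larger bonuses handle contexts that react to the learner (Appendix \ref{app:adaptive}).

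\begin{proposition}[Adaptive contexts]\label{prop:adaptive}
In the setting of Theorem \ref{thm:main}, allow $x_t$ to depend on the entire past. Replace $\iota^2$ in \eqref{eq:bonus} by $dH\iota^3$, and replace $\Gamma$ by $\Gamma'=\min\{\Lambda,\max\{1,\sqrt{T/(d^2H^3)}\}\}$. Then, with probability at least $1-\delta$,
\[
\Reg_T\le C\iota^7\min\big\{d^2H^3\Lambda,\ \ d^2H^3+dH^{3/2}\sqrt T\big\}.
\]
\end{proposition}

The bound $dH^2\sqrt T$ is below the trivial bound $HT$ only if $T\ge d^2H^2$. In that range $d^2H^3\le dH^2\sqrt T$, so Proposition \ref{prop:adaptive} also improves on \cite{CZX}.

\section{A Matching Lower Bound}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d,H\ge2$, $B_d\ge1$, $T\ge dH^2$ and $d\le H^2\Gamma^2$. For every algorithm there are a fixed context sequence and an instance satisfying Assumptions \ref{as:obs}, \ref{as:hob} and \ref{as:bounded} on which
\[
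\E\,\Reg_T\ \ge\ \frac{c}{\sqrt{\log T}}\cdot\min\Big\{H\sqrt{dT},\ \ dH^2\exp\Big(\bar\sigma\sqrt{2\log\tfrac T{dH}}\Big)\Big\}.
\]
This holds even if the learner knows the HOB laws and the delay factors.
\end{theorem}

The hard instances have $x_t^\top\theta_j\ge B_xB_\theta/4$, so they also meet the positivity assumption of \cite{CZX}. The condition $d\le H^2\Gamma^2$ holds whenever $d\le H^2$. For any fixed $d$ and $H$, it holds for all large $T$.

The construction explains the rate. There are about $d$ customer groups and about $H$ possible timings for a second ad. For each group, each timing is worth $+v$ or $-v$, spread over about $H$ rounds. Learning one sign costs about $H/v$, for a total of $dH^2/v$. A good timing cannot be ignored as long as prices below $v$ occur with probability at least about $dH/(Tv^2)$. For lognormal prices this allows $v\approx1/\Lambda$. The proof is in Appendix \ref{app:lower}.

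\section{Discussion and Limitation}

For $d,H\ge2$, $T\ge dH^2$ and $d\le H^2\Gamma^2$, the minimax regret of the model in \cite{CZX} is $\tilde\Theta(dH^2\Gamma)$. The upper bound never uses the product form $\mathsf d_l\theta_j$. It therefore also covers models in which each cell has its own bounded parameter vector.

Several questions remain. We have not optimized the logarithmic factors. Our constants depend on $\underline\sigma$, on $e^{\bar\nu}$, and on the probability $p_0$ of winning with the largest bid. When $d>H^2\Gamma^2$, the norm bound on $\theta_j$ restricts our construction, and we do not claim optimality in $d$. For adaptive contexts, the upper and lower bounds differ by a factor of up to $\tO(dH)$. Finally, the results are theoretical. We report no experiments and do not treat budget constraints.

\appendix

\section{Additional Discussion}

\subsection{Related Work}\label{app:related}

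Weed, Perchet and Rigollet \cite{WPR} obtain fast rates for a static unknown value under a margin condition on the HOB. Achddou, Capp\'e and Garivier \cite{ACG} use the local quadratic shape of the utility to prove bounds of order $\log^2T/F(v)$, where $v$ is the value. They identify small values as the difficult case, and small values drive our lower bound too.

Heymann and Sakhi \cite{HS} study a continuous-time model whose value is concave and increasing in the time since the last win. They show that the loss of a plug-in policy is quadratic in the estimation error. Over $N$ episodes, their regret is $\tO(\log N)$ for piecewise linear primitives and $\tO(N^{1/3})$ for smooth ones. This is the closest earlier fast rate for dynamic bidding. Their feedback is weaker than ours, and neither model contains the other. The bound $\tO(H^2\sqrt T)$ of \cite{BFLX} also concerns a different model, in which conversions caused by several ads are mixed.

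Curvature yields fast rates in reinforcement learning more generally \cite{DW}. With an explicit KL penalty, logarithmic regret is proved in \cite{ZYXGZ}, and the transition between square-root and logarithmic regret for bandits is studied in \cite{JZZDG}. Lemma \ref{lem:curv} shows that the auction payment acts like such a penalty.

We borrow three techniques. Layered data splitting is from \cite{Auer,CLRS}, and is used for auctions in \cite{WHHYZ}. The induction that estimates the regret of every policy within a constant factor follows the pattern of \cite{monster,SX}. Hellinger change-of-measure inequalities of the kind in Lemma \ref{lem:hel} appear in \cite{FKQR}.

\subsection{Computational Complexity}

For a lognormal law, $\int_0^am\,dF(m)=e^{\nu+\sigma^2/2}\Phi\big(\frac{\log a-\nu}\sigma-\sigma\big)$. So \eqref{eq:dp} needs no discretization of bids. Each customer requires $\mathcal O(K)$ backward inductions over $\mathcal O(H^3)$ pairs $(h,s)$, and $\mathcal O(KH^2)$ quadratic forms. With rank-one updates, this is $\mathcal O((H^3+d^2H^2)\log T)$ arithmetic operations and evaluations of $\Phi$, $\exp$ and $\log$.

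\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We first deduce the theorem from Theorem \ref{thm:path} and Lemmas \ref{lem:hob} and \ref{lem:one}, which are proved in the subsections below.

\begin{proof}
Let $\cB^t$ be the realized value of $\cB_{k_t}$ for customer $t$. Let $N_{t,u}\le n_u$ be the number of visits of that customer to cell $u$. Since $\eta\iota^2\ge1$,
\[
N_{t,u}\,b_k(u)\le\eta\iota^2n_u\min\big\{1,\ N_{t,u}\|x_t\|^2_{\Sigma_{k,u}^{-1}}\big\}.
\]
When $k_t=k$, the matrix $\Sigma_{k,u}$ increases by $N_{t,u}x_tx_t^\top$. For each $(k,u)$, apply Lemma \ref{lem:aps}(a) to the vectors $\sqrt{N_{t,u}}\,x_t$ with $k_t=k$. With \eqref{eq:count}, this gives
\[
\sum_t\cB^t\le\eta\iota^2\cdot K\cdot3H^2\log(eH)\cdot2d\log(1+B_x^2H^2T)\le C\eta\,dH^2\iota^5 .
\]
The quantity $\E^{\pi_t}\cB_{k_t}$ is the conditional mean of $\cB^t\in[0,H]$ given the past and $x_t$. By Lemma \ref{lem:mart}(b), with probability at least $1-\delta/3$,
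\[
\sum_t\E^{\pi_t}\cB_{k_t}\le2\sum_t\cB^t+2H\log(3/\delta).
\]
Intersect this event with those of Theorem \ref{thm:path} and Lemma \ref{lem:hob}. Summing Lemma \ref{lem:one} over $t$ gives
\[
\Reg_T\le C\big(\eta\,dH^2\iota^5+\eta H^2d\iota^3+\Gamma dH^2\big)\le C\iota^6dH^2\Gamma.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:path}}\label{app:path}

For $k=0$, take $Z_0'=0$ and note that $\cB_0=H$. Now let $k\ge1$.

\textbf{Step 1: the design of a layer is independent of its noise.} Draw all HOBs in advance. Independently, draw independent variables $Y^k_{t,h,u}\sim\mathrm{Poi}(r_t(u))$ for all $k\in[K+1]$ and all $t,h,u$. Let the learner observe $y_h^t=Y^{k_t}_{t,h,u_h^t}$. This construction has the law of the model. Let $\mathcal G_k$ be the $\sigma$-field generated by all HOBs and the arrays $Y^1,\dots,Y^k$.

We claim that the event $\{k_t=k\}$, and the cells of customer $t$ on that event, are $\mathcal G_{k-1}$-measurable. Suppose this holds for all earlier customers and all layers. Then $b_i$ is $\mathcal G_{i-1}$-measurable, $\hat r_i$ is $\mathcal G_i$-measurable, and $\hat F^t$ is $\mathcal G_0$-measurable. So the tests $1,\dots,k$ and the policy proposed by test $k$ are $\mathcal G_{k-1}$-measurable. The cells are determined by that policy and the HOBs. The claim follows by induction on $t$.

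\textbf{Step 2: one segment.} Fix $t$, $k$, a type $j$ and a length $l_0\le H$. Define
\[
U=\{(j,l):\ l<l_0,\ b_k(j,l)<1\},\qquad w^2=\sum_{u\in U}\|x_t\|^2_{\Sigma_{k,u}^{-1}} .
\]
Condition on $\mathcal G_{k-1}$, which fixes $U$ and $w$. Then
\[
\sum_{u\in U}x_t^\top(\hat\vartheta_{k,u}-\vartheta_u)=\sum_i\alpha_i\xi_i-\frac1H\sum_{u\in U}x_t^\top\Sigma_{k,u}^{-1}\vartheta_u .
\]
Here $i$ runs over the observations stored in layer $k$ whose cells lie in $U$. The $\xi_i$ are independent centered Poisson variables with variances at most $M$. An observation with cell $u$ and context $x$ has weight $\alpha_i=x_t^\top\Sigma_{k,u}^{-1}x$, so $\sum_i\alpha_i^2\le w^2$. If $w=0$, both sides vanish, so assume $w>0$.

Since $\Sigma_{k,u}\succeq I/H$ and $|U|\le H$, the last term is at most $MH^{-1/2}\sum_{u\in U}\|x_t\|_{\Sigma_{k,u}^{-1}}\le Mw$ in absolute value. Since $e^a-1-a\le a^2$ for $|a|\le1$, we have $\E\exp(\pm\sum_i\alpha_i\xi_i/w)\le e^M$. Apply Markov's inequality and a union bound over $(t,k,j,l_0)$. With probability at least $1-\delta/3$, for all these choices,
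\begin{equation}\label{eq:seg}
\Big(\sum_{u\in U}x_t^\top(\hat\vartheta_{k,u}-\vartheta_u)\Big)^2\le\frac{C_0}3\,\iota^2w^2=\frac{C_0}{3\eta n_j}\sum_{u\in U}b_k(u),
\end{equation}
where $C_0$ depends only on $M$.

\textbf{Step 3: a whole path.} Let $Z_k''$ be the total error over the rounds with $b_k(u_h)=1$. In these rounds $\hat r_k=0$, so $|Z_k''|\le M\cB_k$. The remainder $Z_k'$ is a sum, over the segments, of terms $Z_{\rm seg}$ of the form bounded in \eqref{eq:seg}. By Cauchy--Schwarz and \eqref{eq:count},
\[
\eta(Z_k')^2\le3\eta\sum_{\text{segments}}n_{\text{type}}Z_{\rm seg}^2\le C_0\cB_k .
\]
This proves the theorem.\qed

\subsection{Proof of Lemma \ref{lem:hob}}

Let $e_{t,h}=\hat\nu_h^t-x_t^\top\beta_h$, so that $|e_{t,h}|\le2\bar\nu$. Before clipping, this error is Gaussian. Its mean is at most $B_\beta\|x_t\|_{\Sigma_t^{-1}}$ in absolute value, and its standard deviation is at most $\bar\sigma\|x_t\|_{\Sigma_t^{-1}}$. Clipping can only reduce the error. Hence, with probability at least $1-\delta/6$,
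\begin{equation}\label{eq:nu}
e_{t,h}^2\le C\iota\min\{1,\|x_t\|^2_{\Sigma_t^{-1}}\}\qquad\text{for all }t,h .
\end{equation}
Lemma \ref{lem:aps}(a) then gives $\sum_t\max_he_{t,h}^2\le Cd\iota^2$.

Write $\log m_h^i=x_i^\top\beta_h+\sigma_hz_i$ with $z_i$ standard normal. Then
\[
(\log m_h^i-\hat\nu_h^i)^2-\sigma_h^2-e_{i,h}^2=\sigma_h^2(z_i^2-1)-2\sigma_he_{i,h}z_i .
\]
As $e_{i,h}$ is bounded and predictable, these are martingale differences satisfying Lemma \ref{lem:mart}(a) with $R\le C$. So, outside a further event of probability $\delta/6$, for all $t,h$,
\[
|(\hat\sigma_h^{t+1})^2-\sigma_h^2|\le C\min\big\{1,\ \sqrt{\iota/t}+d\iota^2/t\big\}.
\]
The square of the right side is at most $Cd\iota^2/t$. For admissible laws, the formula for the KL divergence between normal distributions gives
\[
\Hel^2(F_h^t,\hat F_h^t)\le\KL(F_h^t\|\hat F_h^t)\le C\big(e_{t,h}^2+((\hat\sigma_h^t)^2-\sigma_h^2)^2\big).
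\]
Take the maximum over $h$, sum over $t$, and use $\omega_1^2\le2$.\qed

\subsection{Proof of Lemma \ref{lem:curv}}

If $\Gamma=\sqrt{T/(dH^2)}$, then $\eta^{-1}\Hel^2\le2/\Gamma=2\Gamma dH^2/T$ and we are done. So assume $\Gamma=\Lambda$, and put $\varepsilon=p_0dH/T\le p_0$.

\textbf{Step 1: the log-odds of winning are Lipschitz in the bid.} Fix $h$, and let $\hat F_h$ have parameters $(\nu,\sigma)$. Let $a=e^{\nu+\sigma z}$ satisfy $\hat F_h(a)\ge\varepsilon$. By Lemma \ref{lem:gauss},
\[
z\ge-\sqrt{2\log(1/\varepsilon)}\ge-\sqrt{2\log(1/p_0)}-\sqrt{2\log(T/(dH))}.
\]
The same lemma gives
\begin{equation}\label{eq:lip}
\frac{d}{da}\logit\hat F_h(a)=\frac{\phi(z)}{\Phi(z)\Phi(-z)\,\sigma a}\le\frac{2(1+|z|)}{\sigma}\,e^{-\nu-\sigma z}\le C_2\sqrt\iota\,\Lambda\le\eta ,
\end{equation}
where $\logit p=\log\frac p{1-p}$. For $z\ge0$ we used that $(1+z)e^{-\underline\sigma z}$ is bounded.

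\textbf{Step 2: one round.} Fix a state. Let $a$ be the bid of $\pi$ and $a^*$ the optimal bid. If $a<m_h\le a^*$, then $\Delta_h\ge a^*$. If $a^*<m_h\le a$, then $\Delta_h\le a^*$. In both cases $\gamma_h\ge|m_h-a^*|$, and in all other cases $\gamma_h=0$.

Put $p=\hat F_h(a)$, $p^*=\hat F_h(a^*)$ and $q=\max\{p^*,\varepsilon\}$. Write $[p,q]$ for the interval between $p$ and $q$, in either order, and put $\bar w=\max\{w,\varepsilon\}$. The KL divergence between Bernoulli laws satisfies
\[
\mathrm{kl}(p\|q)=\int_{[p,q]}|\logit w-\logit q|\,dw\le\int_{[p,q]}|\logit\bar w-\logit q|\,dw+\mathrm{kl}(0\|\varepsilon).
\]
The last integrand vanishes on $[p,q]\setminus[p,p^*]$. By \eqref{eq:lip}, it is at most
\[
\eta|\hat F_h^{-1}(\bar w)-\hat F_h^{-1}(q)|\le\eta|\hat F_h^{-1}(w)-a^*|.
\]
Also $\mathrm{kl}(0\|\varepsilon)=-\log(1-\varepsilon)\le2\varepsilon$. Substituting $m=\hat F_h^{-1}(w)$ gives
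\[
\mathrm{kl}(p\|q)\le\eta\,\hE^\pi[\gamma_h\mid s_h]+2\varepsilon .
\]

\textbf{Step 3: all rounds.} Let $Q$ be the law of the outcome sequence whose winning probability at $(h,s)$ is $\max\{\hat F_h(a_h^*(s)),\varepsilon\}$. The chain rule gives $\KL(\hat P^\pi\|Q)\le\eta G(\pi)+2H\varepsilon$. In particular, $\KL(\hat P^{\pi^*}\|Q)\le2H\varepsilon$. By the triangle inequality and $\Hel^2\le\KL$,
\[
\Hel^2(\hat P^\pi,\hat P^{\pi^*})\le2\eta G(\pi)+8H\varepsilon\le2\eta G(\pi)+4dH^2/T .
\]
Divide by $\eta$ and use $\eta,\Gamma\ge1$.\qed

\subsection{Proof of Lemma \ref{lem:trans}}

We start with an identity that is used again later. Put
\[
\chi_i=(\Delta_i(s_i)-m_i)\one\{m_i\le a_i^*(s_i)\}-g_i(s_i).
\]
Its conditional mean is $0$ under $F$ and $\zeta_i(s_i)$ under $\hat F$. By \eqref{eq:dp}, for any bids,
\begin{equation}\label{eq:id}
r(u_i)-o_im_i+V_{i+1}(s_{i+1})-V_i(s_i)=o_i(\Delta_i(s_i)-m_i)-g_i(s_i)=\chi_i-\gamma_i .
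\end{equation}
Summing \eqref{eq:id} shows that $\E\sum_{i\ge h}\gamma_i$ is the regret of the bidding strategy from round $h$ on. It is therefore at most $(M+\BA)H$. Since $0\le V_i\le M(H-i+1)$, we also have $|\Delta_i|\le MH$ and $\gamma_i\le MH+\BA$.

\textbf{Step 1: coupling.} Fix $(i,s)$ and run $\pi$ from state $s^{\rm w}$ in round $i+1$. Let $\tau_i$ be the round of the second win after $i$, or $H$ if there is none. A second bidder starts from $s^{\rm l}$ and faces the same HOBs. It copies the bids of the first bidder through round $\tau_i$, and bids optimally afterwards.

Through round $\tau_i$, the two bidders have the same outcomes and payments. After two common wins they are in the same state. Since rewards are nonnegative and $V_{H+1}=0$,
\[
V_{i+1}(s^{\rm l})\ge\E^\pi\Big[V_{\tau_i+1}(s_{\tau_i+1})-\sum_{i<k\le\tau_i}o_km_k\ \Big|\ s_{i+1}=s^{\rm w}\Big].
\]
On the other hand, \eqref{eq:id} and optional stopping give
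\[
V_{i+1}(s^{\rm w})=\E^\pi\Big[V_{\tau_i+1}(s_{\tau_i+1})+\sum_{i<k\le\tau_i}(r(u_k)-o_km_k+\gamma_k)\ \Big|\ s_{i+1}=s^{\rm w}\Big].
\]
Subtracting, we obtain
\[
\Delta_i(s)\le M+\E^\pi\Big[\sum_{i<k\le\tau_i}(M+\gamma_k)\ \Big|\ s_i=s,\ o_i=1\Big].
\]

\textbf{Step 2: summing over wins.} In this step all expectations start from $(h,s)$. A round $k$ lies in $(i,\tau_i]$ for at most two winning rounds $i$, namely the last two wins before $k$. Hence
\[
\E^\pi\sum_{i\ge h}o_i\Delta_i(s_i)\le MH+2\,\E^\pi\sum_{k\ge h}(M+\gamma_k)\le CH .
\]
By \eqref{eq:id}, $\E^\pi g_i(s_i)\le\E^\pi[\gamma_i+o_i\Delta_i(s_i)]$. Thus $\E^\pi\sum_{i\ge h}g_i(s_i)\le CH$. If $\Delta_i>\BA$, then $g_i\ge p_0(\Delta_i-\BA)$. As $g_i\ge0$, it follows that $\Delta_i^+\le\BA+g_i/p_0$ always. This proves the first claim.

\textbf{Step 3: the second moment under $\hat F$.} The integrand that defines $\zeta_h$ lies in $[0,\Delta_h^+]$. So $|\zeta_h|\le\Delta_h^+\,\mathrm{TV}(F_h,\hat F_h)\le\omega\Delta_h^+$.

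From any $(h,s)$, the event $\sum_{i\ge h}\Delta_i^+>4L$ has probability at most $1/4$ under $F$. The joint laws of the HOBs under $F$ and $\hat F$ differ in total variation by at most $\sqrt H\omega\le1/4$. So this event has probability at most $1/2$ under $\hat F$.

Let $X=\sum_h\Delta_h(s_h)^+$, and stop when its partial sums first exceed $5Ln$. The overshoot is at most $L$. By the Markov property, the conditional probability under $\hat F$ that $X>5L(n+1)$ is at most $1/2$. Thus $X>5Ln$ has probability at most $2^{-n}$ for every integer $n\ge0$. Therefore $\hE^\pi X^2\le CH^2$, which proves the second claim.\qed

\subsection{Proof of Lemma \ref{lem:one}}

If $H\omega^2>1/16$, the regret of the customer is at most $(M+\BA)H\le CH^2\omega^2$. So assume $H\omega^2\le1/16$. Define
\begin{gather*}
I_k(\pi)=\hE^\pi\cB_k,\qquad G_k(\pi)=J(\pi^*;\hat r_k,\hat F)-J(\pi;\hat r_k,\hat F),\\
R_k(\pi)=\mathrm{OPT}(\hat r_k,\hat F)-J(\pi;\hat r_k,\hat F)=G_k(\pi)-\min_{\pi'}G_k(\pi').
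\end{gather*}

\textbf{Step 1: comparing $G_k$ with $G$.} Put $Y=Z_k'+\sum_h\zeta_h(s_h)$, which is a function of the outcome sequence. Summing \eqref{eq:id} under $\hat F$ gives
\[
J(\pi;\hat r_k,\hat F)=V_1(s_1)-G(\pi)+\hE^\pi[Y+Z_k''].
\]
Hence $G_k(\pi)-G(\pi)=(\hE^{\pi^*}-\hE^\pi)[Y+Z_k'']$. Apply Lemma \ref{lem:hel}(a) to $Y$, and use $|Z_k''|\le M\cB_k$:
\[
|G_k(\pi)-G(\pi)|\le\frac{\Hel^2(\hat P^\pi,\hat P^{\pi^*})}{16\eta}+8\eta(\hE^\pi+\hE^{\pi^*})Y^2+M\big(I_k(\pi)+I_k(\pi^*)\big).
\]
Now use Lemmas \ref{lem:curv} and \ref{lem:trans} and Theorem \ref{thm:path}. With $C_1=16C_0+M$ and $\xi=C(\eta H^2\omega^2+\Gamma dH^2/T)$, we get
\begin{equation}\label{eq:compare}
|G_k(\pi)-G(\pi)|\le\tfrac18G(\pi)+C_1\big(I_k(\pi)+I_k(\pi^*)\big)+\xi\qquad\text{for all $\pi$ and $0\le k\le K$.}
\end{equation}

\textbf{Step 2: induction over layers.} Let $e_k=\epsilon_k+2\xi$. We claim that, for every $k<k_t$,
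\begin{equation}\label{eq:ind}
|G_k(\pi)-G(\pi)|\le\tfrac12G(\pi)+e_k\qquad\text{for all }\pi .
\end{equation}
Inequality \eqref{eq:ind} implies $-e_k\le\min G_k\le0$, and therefore
\begin{equation}\label{eq:sandwich}
\tfrac12G(\pi)-e_k\le R_k(\pi)\le\tfrac32G(\pi)+2e_k .
\end{equation}
For $k=0$, the claim follows from \eqref{eq:compare}, because $I_0\equiv H$ and $A\ge2C_1$. Let $1\le k<k_t$, and assume the claim for $k-1$. Test $k$ failed, so for every $\pi$,
\[
AI_k(\pi)\le R_{k-1}(\pi)+\epsilon_{k-1}\le\tfrac32G(\pi)+3e_{k-1}.
\]
Apply this to $\pi$ and to $\pi^*$, and recall that $A\ge12C_1$ and $G(\pi^*)=0$. The right side of \eqref{eq:compare} is then at most $\frac14G(\pi)+\frac12e_{k-1}+\xi=\frac14G(\pi)+e_k$. This proves \eqref{eq:ind}.

If $k_t=k\le K$, then test $k$ passed, so $R_{k-1}(\pi_t)+\epsilon_{k-1}\le AI_k(\pi_t)$. If $k_t=K+1$, then $R_K(\pi_t)=0$ and $\epsilon_K\le AH/T$. In both cases \eqref{eq:sandwich} gives
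\begin{equation}\label{eq:G}
G(\pi_t)\le2A\,\hE^{\pi_t}\cB_{k_t}+4\xi+2AH/T .
\end{equation}

\textbf{Step 3: returning to the true HOB laws.} Under $\pi_t$, both $\cB_{k_t}$ and $S=\sum_h\gamma_h$ are functions of $(m_1,\dots,m_H)$. The two laws of this vector have squared Hellinger distance at most $H\omega^2$. So Lemma \ref{lem:hel}(b) gives
\[
\hE^{\pi_t}\cB_{k_t}\le2\E^{\pi_t}\cB_{k_t}+2H^2\omega^2 .
\]
Stop when the partial sums of $S$ first exceed $L$. By Lemma \ref{lem:trans}, the overshoot and the expected remainder are each at most $L$. Thus $\E^{\pi_t}(S-L)^+\le2L\,\PP(S>L)\le2\E^{\pi_t}\min\{S,L\}$. By Lemma \ref{lem:hel}(b) again, the regret of the customer satisfies
\[
\E^{\pi_t}S\le3\E^{\pi_t}\min\{S,L\}\le6G(\pi_t)+6LH\omega^2 .
\]
Combining the last two displays with \eqref{eq:G} proves the lemma.\qed

\subsection{Proof of Proposition \ref{prop:adaptive}}\label{app:adaptive}

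We used that the contexts are fixed only to prove \eqref{eq:seg} and \eqref{eq:nu}. We replace these two bounds.

Every observed count satisfies $\E[e^y\mid\text{past}]\le e^{2M}$. Put $y_{\max}=2M+\log(6TH/\delta)$. With probability at least $1-\delta/6$, no count exceeds $y_{\max}$. Truncation at $y_{\max}$ changes each conditional mean by at most $1/(TH)$, so the vector of these changes has Euclidean norm at most $1$. It therefore contributes at most $1$ to $\|\hat\vartheta_{k,u}-\vartheta_u\|_{\Sigma_{k,u}}$. The ridge term contributes at most $M$. The centered truncated counts are conditionally $y_{\max}$-sub-Gaussian. By Lemma \ref{lem:aps}(b) and a union bound over $(k,u)$, outside a further event of probability $\delta/6$,
\[
\|\hat\vartheta_{k,u}-\vartheta_u\|^2_{\Sigma_{k,u}}\le\tfrac13C_0\,d\iota^3\qquad\text{at all times,}
\]
after enlarging $C_0$ to a constant that still does not depend on $A$. Cauchy--Schwarz over the at most $H$ cells of a segment gives \eqref{eq:seg} with $dH\iota^3$ in place of $\iota^2$. So the conclusion of Theorem \ref{thm:path} holds for the new bonuses.

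Lemma \ref{lem:aps}(b) also gives \eqref{eq:nu} with an extra factor $d$. Hence $\sum_t\omega_t^2\le Cd^2\iota^3$. Lemmas \ref{lem:curv} and \ref{lem:one} hold with $\Gamma'd^2H^3/T$ in place of $\Gamma dH^2/T$, because either $\Gamma'=\Lambda$ or $1/\Gamma'\le\Gamma'd^2H^3/T$. The bonuses now sum to at most $C\eta\,d^2H^3\iota^6$. The proof of Theorem \ref{thm:main} therefore gives $\Reg_T\le C\iota^7d^2H^3\Gamma'$.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We draw the instance from a prior, and bound the average $\mathcal R$ of $\E\,\Reg_T$ from below. By \eqref{eq:id}, $\mathcal R=\E\sum_{t,h}\gamma_h^t$.

\textbf{Step 0: the instances.} Set $\mathsf d_\ell=1$, $\beta_h=0$ and $\sigma_h=\sigma:=\bar\sigma$ for all $\ell$ and $h$. Let $F$ be the common HOB law. Define
\[
\mu=\tfrac12B_xB_\theta,\qquad v_0=\min\{1,\BA,\mu/8\},\qquad v=\min\{v_0,\ e^{\sigma(2\sigma+2)}/\Gamma\}.
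\]
Then $c/\Gamma\le v\le C/\Gamma$. Call the types $j$ with $\lceil H/2\rceil\le j\le\lfloor3H/4\rfloor$ \emph{test types}, and call the other finite types \emph{ordinary}. The number $N$ of test types satisfies $H/8\le N\le H$. For a test type, put $\varepsilon_j=v/(H-j)\le4v/H\le\mu/4$.

Let $D=\min\{d-1,\lfloor(\mu H/(4v))^2\rfloor\}$. Since $d\le H^2\Gamma^2$, we have $cd\le D<d$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. For each $i\in[D]$, present the context $x^{(i)}=B_x(\mathbf e_i+\mathbf e_d)/\sqrt2$ to $n=\lfloor T/D\rfloor\ge T/(2d)$ customers. Any remaining customers come last, with context $x^{(1)}$, and we ignore their regret.

Declare each pair $(i,j)$, with $j$ a test type, \emph{good} independently with probability
\[
\rho=\frac1{2\max\{1,NF(v)\}},
\]
and \emph{bad} otherwise. Let $\kappa_{ij}=1$ for good pairs and $\kappa_{ij}=-1$ for bad pairs. Set
\[
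\theta_j=\frac{\sqrt2}{B_x}\times
\begin{cases}
\mu\mathbf e_d+\varepsilon_j\sum_{i\le D}\kappa_{ij}\mathbf e_i&\text{if $j$ is a test type},\\
\mu\mathbf e_d&\text{if }j=\infty,\\
\frac\mu2\mathbf e_d&\text{if $j$ is ordinary or }j=-\infty.
\end{cases}
\]
Since $D\varepsilon_j^2\le\mu^2$, we have $\|\theta_j\|_2\le B_\theta$. Under context $x^{(i)}$, the mean conversion per round is $\mu+\kappa_{ij}\varepsilon_j$, $\mu$ and $\mu/2$ in the three cases.

For one customer, let $\lambda_j$ be the number of rounds spent in segments of test type $j$. Two test gaps would add up to at least $H$, so a customer has at most one test segment. A segment of type $j$ starts no earlier than round $j+1$, so $\varepsilon_j\lambda_j\le v$. Summing over the $n$ customers of group $i$, define
\[
X_{ij}=\sum_t\varepsilon_j\lambda_j^t,\qquad S_{ij}=\sum_t\one\{m_1^t\le v_0\}\,(v-m_{j+1}^t)^+ .
\]
Put $\bar g=\E(v-m)^+$ for $m\sim F$, and $\bar S=\E S_{ij}=nF(v_0)\bar g$. Let $\PP_{ij}^+$ and $\PP_{ij}^-$ be the joint laws of the other signs and the whole history, given that $(i,j)$ is good or bad, respectively.

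\textbf{Step 1: trying bad types is costly.} We show that
\begin{equation}\label{eq:lb1}
\mathcal R\ge\tfrac12\sum_{i,j}\E_{ij}^-X_{ij}.
\end{equation}
Suppose a customer has a segment of bad type $j$, and let $h$ be the round of the second win. Losing round $h$ and never bidding again would earn $\mu(H-h+1)$. There are two cases.

If the second win has type $j$, then under any continuation all means from round $h$ on are at most $\mu-\varepsilon_j$. So $\Delta_h\le-\varepsilon_j(H-h+1)\le-\varepsilon_j\lambda_j$.

Otherwise the second win has an ordinary type, and $H-h\ge j$. Under any continuation, the $\lceil H/2\rceil$ rounds starting at $h$ have mean $\mu/2$. The later rounds exceed $\mu$ by at most $v$ in total. So $\Delta_h\le-\mu H/4+v\le-v\le-\varepsilon_j\lambda_j$.

In both cases $a_h^*=0$ and $\gamma_h=m_h-\Delta_h\ge\varepsilon_j\lambda_j$. Summing over customers and using $1-\rho\ge\frac12$ gives \eqref{eq:lb1}.

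\textbf{Step 2: missing good types is costly.} We show that
\begin{equation}\label{eq:lb2}
\mathcal R\ge\rho\sum_{i,j}\Big(\tfrac12\bar S-\E_{ij}^+\min\{X_{ij},S_{ij}\}\Big).
\end{equation}
Fix a customer of group $i$, and put $W=V_2((1,\infty))-\mu(H-1)\in[0,v]$. After a win in round 1, one may bid $v$ in round $j+1$ for each good $j$ until the next win, and bid $0$ otherwise. A win in round $j+1$ then adds $v-m_{j+1}$ to the utility. Averaging over the prior gives
\[
\E W\ge N\rho\bar g\,(1-\rho F(v))^N\ge\tfrac12N\rho\bar g .
\]

Consider the event $m_1\le v_0$. We have $\Delta_1\ge\mu H-(\mu/2+\mu(H-1)+v)\ge v_0+v$. If the learner loses round 1 on this event, then $\gamma_1\ge v\ge W$.

Suppose instead that it wins round 1. Call the \emph{excess} its mean conversions minus payments in rounds $2,\dots,H$, less $\mu(H-1)$. The expected remaining gaps equal $W$ minus the expected excess. If the second win has a good type $j$, it occurs in round $j+1$, and the excess is at most $\varepsilon_j\lambda_j-m_{j+1}$. In all other cases the excess is at most $0$. Indeed, either no good segment occurs, or one occurs after an ordinary segment and the excess is at most $-\mu H/4+v$. So the excess is always at most $\sum_{j\text{ good}}\min\{\varepsilon_j\lambda_j,(v-m_{j+1})^+\}$.

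The average regret of this customer is therefore at least
\[
F(v_0)\,\E W-\E\Big[\one\{m_1\le v_0\}\sum_{j\text{ good}}\min\{\varepsilon_j\lambda_j,(v-m_{j+1})^+\}\Big].
\]
Sum over customers. A sum of minima is at most the minimum of the sums, which gives \eqref{eq:lb2}.

\textbf{Step 3: the lognormal tail.} Write $v=e^{-\sigma z}$, so that $0\le z\le C\log(e\Gamma)$. Put $\psi=H/(v(2+z))$. We show that
\begin{equation}\label{eq:lb3}
\bar S\ge cH/v\qquad\text{and}\qquad\rho\bar S\ge c\psi .
\end{equation}
By Lemma \ref{lem:gauss}, the derivative of $\log\Phi$ is at most $2+z$ on $[-z-1,-z]$. Hence $F(ve^{-\sigma/(2+z)})\ge F(v)/e$, and
\begin{equation}\label{eq:gbar}
\bar g=\int_0^vF(m)\,dm\ge\frac{c\,vF(v)}{2+z}.
\end{equation}
Next, we claim that $v^2F(v)/(2+z)\ge c\,dH/T$. If $v=v_0$, the left side is a constant and $dH\le T$. Otherwise $v\ge e^{\sigma(2\sigma+2)}/\Lambda$, that is, $z+2\sigma+2\le\sqrt{2\log(T/(dH))}$. Since $(1+z)(2+z)\le2e^{2z}$,
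\[
\frac{v^2F(v)}{2+z}\ge\frac{e^{-2\sigma z}\phi(z)}{(1+z)(2+z)}\ge c\,e^{-(z+2\sigma+2)^2/2}\ge\frac{c\,dH}T .
\]
This proves the claim. With \eqref{eq:gbar} and $n\ge T/(2d)$, it gives $\bar S\ge cH/v$. Finally, \eqref{eq:gbar} and $T/(dH^2)\ge\Gamma^2\ge c/v^2$ give
\[
\frac{\bar S}{NF(v)}\ge\frac{c\,Tv}{dH(2+z)}\ge c\psi .
\]
As $\rho\bar S=\frac12\min\{\bar S,\ \bar S/(NF(v))\}$, this proves \eqref{eq:lb3}.

\textbf{Step 4: the learner cannot avoid both costs.} For Poisson laws, $\KL(\mathrm{Poi}(a)\|\mathrm{Poi}(a'))\le(a-a')^2/a'$. By the chain rule,
\[
\KL(\PP_{ij}^-\|\PP_{ij}^+)\le\frac{4\varepsilon_j^2}\mu\cdot\frac{\E_{ij}^-X_{ij}}{\varepsilon_j}\le\frac{16v}{\mu H}\,\E_{ij}^-X_{ij},
\]
where the history is cut after the first $Dn$ customers. The inequalities of Markov and Pinsker give
\[
q_{ij}:=\PP_{ij}^+(X_{ij}>\bar S/8)\le\frac{8\,\E_{ij}^-X_{ij}}{\bar S}+\sqrt{\frac{8v}{\mu H}\,\E_{ij}^-X_{ij}} .
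\]
The variable $S_{ij}$ is a sum of independent terms in $[0,v]$. So $\E S_{ij}^2\le\bar S^2+v\bar S\le C\bar S^2$ by \eqref{eq:lb3}. By Cauchy--Schwarz,
\[
\E_{ij}^+\min\{X_{ij},S_{ij}\}\le\bar S/8+C\bar S\sqrt{q_{ij}} .
\]

Let $\alpha\in(0,1)$, and suppose that $\mathcal R\le\alpha DN\psi$. By \eqref{eq:lb1}, the average of $\E_{ij}^-X_{ij}$ over the $DN$ pairs is at most $2\alpha\psi$. By \eqref{eq:lb3} and Jensen's inequality, the average of $q_{ij}$ is at most $C\sqrt\alpha$. Take $\alpha$ to be a sufficiently small constant. Then the average of $\E_{ij}^+\min\{X_{ij},S_{ij}\}$ is at most $\bar S/4$. Now \eqref{eq:lb2} and \eqref{eq:lb3} give $\mathcal R\ge DN\rho\bar S/4\ge cDN\psi$.

Thus, whether or not the supposition holds,
\[
\mathcal R\ge cDN\psi\ge\frac{c\,dH^2\Gamma}{\log(e\Gamma)}\ge\frac{c\,dH^2\Gamma}{\sqrt{\log T}} .
\]
Some instance in the support of the prior has expected regret at least $\mathcal R$.\qed

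\section{Technical Lemmas}

We use the standard facts that $\Hel$ is a metric, that $\mathrm{TV}\le\Hel$, that $\Hel^2\le\min\{2,\KL\}$, and that $\Hel^2$ is subadditive over product measures.

\begin{lemma}[Change of measure]\label{lem:hel}
Let $P,Q$ be probability measures, let $Z$ be bounded, and let $\eta>0$.
\begin{enumerate}
\item[(a)] $|\E_PZ-\E_QZ|\le\Hel^2(P,Q)/(16\eta)+8\eta(\E_PZ^2+\E_QZ^2)$.
\item[(b)] If $0\le Z\le L$, then $\E_PZ\le2\E_QZ+2L\,\Hel^2(P,Q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p,q$ be densities, and write $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$. By Cauchy--Schwarz, the left side of (a) is at most $\Hel(P,Q)\sqrt{2\E_PZ^2+2\E_QZ^2}$. Now use $ab\le a^2/(16\eta)+4\eta b^2$. For (b), use $p\le2q+2(\sqrt p-\sqrt q)^2$.
\end{proof}

\begin{lemma}[Lemma 11 and Theorem 1 in \cite{APS}]\label{lem:aps}
Let $z_i\in\mathbb R^d$ and $\lambda>0$. Put $\Sigma_n=\lambda I+\sum_{i\le n}z_iz_i^\top$ and $\ell_n=d\log(1+\sum_{i\le n}\|z_i\|_2^2/\lambda)$.
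\begin{enumerate}
\item[(a)] $\sum_{i\le n}\min\{1,\|z_i\|^2_{\Sigma_{i-1}^{-1}}\}\le2\ell_n$.
\item[(b)] Suppose the $z_i$ are predictable and the $\xi_i$ are conditionally $R$-sub-Gaussian martingale differences. With probability at least $1-\delta$, for all $n$, $\|\sum_{i\le n}\xi_iz_i\|^2_{\Sigma_n^{-1}}\le R^2(\ell_n+2\log(1/\delta))$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Martingale bounds]\label{lem:mart}
Let $X_1,\dots,X_n$ be adapted, and let $\E_i$ denote expectation given the past before $i$. Each conclusion below holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If $\E_ie^{\lambda X_i}\le e^{\lambda^2R^2/2}$ for $|\lambda|\le1/R$, then $|\sum_iX_i|\le R\sqrt{2n\log(2/\delta)}+2R\log(2/\delta)$.
\item[(b)] If $X_i\in[0,H]$, then $\sum_i\E_iX_i\le2\sum_iX_i+2H\log(1/\delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is \cite[Theorem 2.19]{Wain}. For (b), the inequality $e^{-x}\le1-x/2$ on $[0,1]$ gives $\E_ie^{-X_i/H}\le e^{-\E_iX_i/(2H)}$. So $\exp\big(\sum_i(\frac12\E_iX_i-X_i)/H\big)$ has mean at most $1$, and Markov's inequality applies.
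\end{proof}

\begin{lemma}[Gaussian tails]\label{lem:gauss}
For $z\ge0$, we have $\phi(z)/(1+z)\le\Phi(-z)\le e^{-z^2/2}$.
\end{lemma}
\begin{proof}
The upper bound is Chernoff's. The function $\Phi(-z)-\phi(z)/(1+z)$ tends to $0$ at infinity and has derivative $-z\phi(z)/(1+z)^2\le0$, so it is nonnegative.
\end{proof}

\end{document}
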